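# Undecidability of exact performance guarantees in rings under arbitrary multiplexing

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the linear model of network calculus: token-bucket flows, rate-latency strict service curves, arbitrary multiplexing and no maximum service rate. In this model, the exact worst-case delay of a tandem is computed in quadratic time, and a ring is stable as soon as each of its servers is. We ask what remains of the exact analysis when a tandem is closed into a ring. We show that deciding whether a flow meets a rational deadline becomes undecidable, even for a fixed number of identical servers at arbitrarily low utilization. We also construct a ring of sixteen servers with rational parameters whose worst-case delay is transcendental, and is therefore not the value of any finite linear program with rational coefficients. The obstruction concerns exact values: in the rings that we construct, the worst-case delay can be approximated to any precision.

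## 1 Introduction

Certifying a real-time network amounts to showing that no admissible behavior makes a flow miss its deadline or overflow a buffer. Network calculus [10] answers with upper bounds, and much of its development has aimed at making them tight.

Under arbitrary multiplexing, this has been achieved for feed-forward networks. Bouillard, Jouhet and Thierry [6] obtain the exact worst case from finitely many linear programs, and show that the problem is NP-hard. Tandems admit a quadratic algorithm [7], which Bouillard [3] extends to backlogs in trees.

For cyclic networks, the usual approach cuts the cycles and solves a fix-point problem [8, 10]. The unidirectional ring is the best understood case. Its stability was proved in [15, 10] under additional assumptions on the servers, and in [3] for the whole linear model. Bounds have been improved by paying multiplexing only at convergence points [1], and by combining the tree algorithm with groupings of flows [3, 4]. Linear programs are also available for FIFO networks [5].

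The two results of [3] suggest a question. Tandems are solved exactly, and the arc that turns a tandem into a ring does not affect stability. *Can a finer way of cutting this arc, or any other method, make the analysis of the ring exact?* We answer in the negative.

**Contributions.** All our results are in the linear model, with arbitrary multiplexing and no maximum service rate.

- We show that the tree algorithm of [3], when run around a ring forever, can execute any loop made of linear operations and positive parts. For suitable rates, the worst-case delay of a flow is an affine function of the discounted sum of the outputs of the loop (Theorem 2).
- We deduce that a ring of sixteen identical servers with rational parameters can have a transcendental worst-case delay (Theorem 3). This contrasts with feed-forward networks, where the exact values are rational.
- We prove that checking a rational deadline is undecidable (Theorem 4). The servers and the paths are fixed, the utilization is as small as desired, and the only inputs are the arrival rates and the deadline. Consequently, no algorithm that always returns a valid rational bound is tight on all the rings whose worst-case delay is rational.

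These rings have zero bursts and unit latencies. The last two results also hold for backlogs with positive bursts, and, at utilization slightly above $1/2$, for servers without latency (Corollary 2). To our knowledge, the strongest lower bound previously known for worst-case performance in this model is the NP-hardness result of [6].

Undecidability is known in queueing theory for a different question, the stability of multiclass networks under a given priority policy [9]. Here every network is stable, and the supremum is taken over all policies.

Our proofs borrow several ideas. Piecewise linear recurrences simulate Turing machines [14]. Signed computations can be hidden in a monotone recursion by means of an offset, as is done for Markov decision processes in [2, 12]. The latter paper reduces the Positivity problem, whose decidability it leaves open, to threshold problems. To reach undecidability, we must know in advance the discounted sum produced by an arbitrary non-halting computation. For this we adapt the identity, used by Yarotsky [16], that expresses $x^2$ through a discounted sum of iterates of a piecewise linear map.

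Section 2 fixes the model, and Section 3 expresses the worst-case backlog as a series. Section 4 builds rings that execute programs. Section 5 derives transcendence and undecidability.

## 2 Network calculus framework and model

We write $(x)_+=\max(x,0)$. The unit vectors are $\mathbf e_1,\mathbf e_2,\dots$, and $\mathbf 1$ is the all-ones vector.

### 2.1 Flow and server model

Cumulative processes are non-decreasing, left-continuous and null at $0$. A process $F$ has arrival curve $\gamma_{b,r}$ if $F(t)-F(u)\le b+r(t-u)$ for all $u\le t$.

Consider a server with aggregate input $A$ and aggregate output $D\le A$. A *backlogged period* is an interval on which $A>D$. The server offers the *strict service curve* $\beta_{R,T}$ if
$$D(t)-D(u)\ge R\,(t-u-T)_+$$
for every backlogged period $(u,t]$. It may serve faster, and even instantaneously. Each flow is served in FIFO order, and nothing is assumed about the order between flows.

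We set $\mathrm{start}(t)=\sup\{u\le t\mid A(u)=D(u)\}$. The server is empty at that date, and $(\mathrm{start}(t),t]$ is a possibly empty backlogged period.

### 2.2 Network model

A *ring* has $n\ge2$ servers, numbered modulo $n$. Server $j$ offers the strict service curve $\beta_{R_j,T_j}$. Flow $i$ has arrival curve $\gamma_{b_i,r_i}$ with $r_i>0$, and follows a path $\pi_i=\langle j,j+1,\dots\rangle$ of distinct servers. Its first server is $\pi_i(1)$. A flow whose path has a single server is called *local*.

Let $\mathrm{Fl}(j)$ be the set of flows crossing server $j$. We always assume that the utilization satisfies
$$U=\max_j\frac1{R_j}\sum_{i\in \mathrm{Fl}(j)}r_i<1 .$$
The ring is then stable [3].

A *trajectory* consists of the arrival process $F_i$ of each flow and its departure processes $D_i^{(j)}$, $j\in\pi_i$. It is *admissible* if it is causal for each flow at each server and satisfies all arrival and service constraints.

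### 2.3 Performance guarantees

Fix a set $I\subseteq \mathrm{Fl}(n)$ of flows of interest. The *worst-case backlog* $B$ is the supremum, over all admissible trajectories and dates, of the amount of data of these flows in server $n$.

For a local flow $f$ at server $n$, the *worst-case delay* $\Delta$ is the supremum of $t-u$ over all admissible trajectories and dates $u\le t$ such that $F_f(u)>D_f^{(n)}(t)$.

**Lemma 1.** *If $f$ is local, $b_f=0$ and $I=\{f\}$, then $\Delta=B/r_f$.*

*Proof.* Suppose that $f$ has backlog $x>0$ at time $t$. For $0\le\tau<x/r_f$, we have $\tau<t$ and
$$F_f(t-\tau)\ge F_f(t)-r_f\tau>D^{(n)}_f(t).$$
Hence $\Delta\ge B/r_f$.

Conversely, suppose that $F_f(u)>D_f^{(n)}(t)$. Let $f$ send at rate $r_f$ during $[u,t]$, which can only increase $F_f$, and keep all departures up to time $t$. After $t$, stop the arrivals and empty the network. Server $n$ was already backlogged throughout $[u,t]$, so no new backlogged period is created, and the new trajectory is admissible. The backlog of $f$ at time $t$ exceeds $r_f(t-u)$. ∎

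## 3 Worst-case backlog in rings

We visit the servers backwards from server $n$, without ever stopping. Step $s\ge0$ visits server $j_s=n-s \pmod n$. It computes a number $\lambda_s$ and a weight $w_{i,s}$ for each $i\in \mathrm{Fl}(j_s)$.

The *inherited weight* of flow $i\in\mathrm{Fl}(j_s)$ is
$$\bar w_{i,s}=\begin{cases}1&\text{if } s=0 \text{ and } i\in I,\\ w_{i,s-1}&\text{if } s\ge1 \text{ and } j_s \text{ is not the last server of }\pi_i,\\ 0&\text{otherwise.}\end{cases}$$
Then $\lambda_s$ and the new weights are defined by
$$R_{j_s}\lambda_s=\sum_{i\in \mathrm{Fl}(j_s)}r_i\max(\lambda_s,\bar w_{i,s}),\qquad w_{i,s}=\max(\lambda_s,\bar w_{i,s}).\tag{1}$$
This is Algorithm 1 of [3], applied to the infinite tandem obtained by unrolling the ring. The weights play the role of its coefficients $\xi$.

**Lemma 2.** *Equation (1) has a unique solution $\lambda_s$, and $0\le\lambda_s\le U^{\lfloor s/n\rfloor}$. The weights $\bar w_{i,s}$ and $w_{i,s}$ satisfy the same bounds.*

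*Proof.* Let $W_s=\max_i\bar w_{i,s}$, with $W_s=0$ if no flow crosses $j_s$. The difference between the two sides of the equation for $\lambda_s$ is continuous and strictly increasing, because $U<1$. It is non-positive at $0$ and non-negative at $W_s$. So $\lambda_s$ is unique and lies in $[0,W_s]$. Equation (1) then gives $\lambda_s\le UW_s$ and $W_{s+1}\le W_s\le 1$.

For $s\ge n$, a non-zero $\bar w_{i,s}$ is the maximum of the $\lambda_l$ along the remainder of $\pi_i$, and these steps satisfy $s-n<l<s$. Hence $W_s\le UW_{s-n}$, and the bounds follow. ∎

Unrolling treats the successive passages of a flow as independent. No precision is lost if the token buckets have time to refill between passages. Set
$$\tau_j=T_j+\frac1{R_j}\sum_{i\notin I,\ \pi_i=\langle j\rangle}b_i ,$$
and consider the following assumption.

**(A)** For every server $j$, $\tau_j>0$. For every flow $i$, $b_i\le r_i\sum_{j\notin\pi_i}\tau_j$.

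It holds in particular when the latencies are positive and the bursts are zero.

**Theorem 1.** *Under Assumption (A),*
$$B=\sum_{s\ge0}\Big(R_{j_s}T_{j_s}\lambda_s+\sum_{i:\ \pi_i(1)=j_s}b_iw_{i,s}\Big).\tag{2}$$

*Sketch of the proof.* As in [6, 7, 3], we follow the starts of the backlogged periods backwards in time. A weighted sum of backlogs telescopes along these dates, which gives the upper bound. Each partial sum of (2) is attained when the data travel around the ring as a single wave. The complete proof is in Appendix A. ∎

For rational parameters, the terms of (2) are computable non-negative rationals. By Lemma 2, the error after $k$ laps is at most
$$\frac{U^k}{1-U}\Big(\sum_jR_jT_j+\sum_ib_i\Big).\tag{3}$$

**Example 1.** Take two servers $\beta_{R,T}$ with $T>0$, and two flows $\gamma_{0,r}$ with paths $\langle1,2\rangle$ and $\langle2,1\rangle$. Let $I=\{1\}$. Then $\lambda_0=r/(R-r)$ and $\lambda_s=\lambda_0^s$ for $s\ge1$, so
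$$B=RT\Big(\frac r{R-r}+\frac r{R-2r}\Big).$$

In this example, the maxima in (1) are resolved in the same way at every lap after the first. In general, they can follow an arbitrary computation.

## 4 Rings that execute programs

### 4.1 Programs

For $y\in\mathbb R^p$, let $\sigma(y)=((y_1)_+,y_2,\dots,y_p)$.

**Definition 1 (Program).** A *program* with $p$ registers and length $L$ consists of rational $p\times p$ matrices $A_1,\dots,A_L$ and an initial vector $y^{(0)}\in\mathbb Q^p$. With $A_{k+L}=A_k$, its run and its *outputs* are
$$y^{(k)}=\sigma\big(A_ky^{(k-1)}\big),\qquad h_k=y_1^{(k)}\qquad(k\ge1).$$
We set $H(z)=\sum_{k\ge1}h_kz^k$.

**Theorem 2.** *Let $p\ge1$, $d=p+3$, and let $R\ge d^2$ be an integer. One can compute from $p$ and $R$ rationals $\varepsilon>0$, $\kappa_0$ and $\kappa_1>0$ with the following property.*

*Take a program with $p$ registers, length $L\ge2$ and $\|y^{(0)}\|_\infty\le2$. Take a rational $z>0$ such that all entries of the matrices $zA_k$ have absolute value at most $\varepsilon$. Then one can compute a ring and a local flow $f$ of rate $1$ such that:*

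1. *there are $L(d+1)$ servers, all with strict service curve $\beta_{R,1}$;*
2. *the paths depend only on $p$ and $L$, the bursts are zero, the rates are rational, and $U\le 2d/R$;*
3. *$H(z)$ converges and, for $I=\{f\}$, $\ \Delta=B=\kappa_0+\kappa_1H(z)$.*

The weights of (1) will stay close to the multiples of a fixed positive vector $v$. The registers are stored in the deviation from $v$.

### 4.2 Construction of the ring

**Encoding of the registers.** For $u\in\mathbb R^d$, define
$$g(u)=\frac{u_2+\dots+u_d}{R-2}-u_1,\qquad (Gu)_a=Ru_a-\sum_{c\ge a}u_c\quad(1\le a\le d).$$
Let $v=(v_1,2,3,\dots,d)$ with $v_1=(2+\dots+d)/(R-2)$. Then $0<v_1\le1$, $g(v)=0$ and $\mathbf 1^{\top}v=(R-1)v_1$.

Let $E$ be the $d\times p$ matrix with columns
$$E\mathbf e_1=\tfrac{R-2}{R-1}(\mathbf e_2-\mathbf e_1),\qquad E\mathbf e_l=\mathbf e_{l+1}-\mathbf e_l\quad(2\le l\le p).$$
Its last two rows are zero, and
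$$\mathbf 1^\top E=0,\qquad g(Ey)=y_1 .\tag{4}$$

The vectors $\mathbf e_1,E\mathbf e_1,\dots,E\mathbf e_p$ span the first $p+1$ coordinates. The vectors $v$ and $\mathbf 1$ are independent on the last two coordinates. Together they form a basis of $\mathbb R^d$, so we can define a $p\times d$ matrix $C$ by
$$Cv=0,\quad C\mathbf 1=y^{(0)},\quad C\mathbf e_1=\mathbf e_1,\quad CE\mathbf e_1=0,\quad CE\mathbf e_l=\mathbf e_l\ \ (l\ge2).$$
For all $y\in\mathbb R^p$, we then have
$$C\big(Ey+(y_1)_+\mathbf e_1\big)=\sigma(y).\tag{5}$$

Finally, set
$$\eta=\frac1{(R-1)d},\qquad M_k=\eta\,v\mathbf 1^\top+zEA_kC,\qquad P^k=GM_k .$$
The last row of $M_k$ is $\mathbf 1^\top/(R-1)$, so the last row of $P^k$ is $\mathbf 1^\top$.

**Choice of $\varepsilon$.** Let $\mathcal K$ be the open convex cone of vectors $u$ such that
$$0<u_1<\dots<u_d,\qquad 0<(Gu)_1<\dots<(Gu)_d,\qquad u_2+\dots+u_d<(R-2)u_2 .$$
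It contains $v$, since $v_1<v_2$, $(Gv)_1=v_1$ and $(Gv)_{a+1}-(Gv)_a=R(v_{a+1}-v_a)+v_a$.

The matrix $C$ is affine in $y^{(0)}$, so its entries have a computable bound depending only on $p$ and $R$. We can therefore compute $\varepsilon>0$ such that, under the hypotheses of Theorem 2, every column of every $M_k$ belongs to $\mathcal K$. Each column of $P^k$ is then positive and strictly increasing, and ends with $1$.

**Servers and flows.** The ring is made of $L$ blocks, numbered modulo $L$. Each block consists of servers $0,1,\dots,d$ in this order, and its server $0$ is called its *gate*. Server $d$ of block $k$ is followed by the gate of block $k-1$. There are two kinds of flows.

- Each gate has a local flow of rate $1$. The flow $f$ is that of block $0$, whose gate is server $n$.
- For each block $k$ and all $a,c\in\{1,\dots,d\}$, one flow goes from server $a$ of block $k$ to server $c$ of block $k-1$. Its rate is $P^k_{a,c}-P^k_{a-1,c}>0$, where $P^k_{0,c}=0$. We call $c$ its *destination*.

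Since $L\ge2$, no path visits a server twice. Server $a\ge1$ of block $k$ carries:

- outgoing flows, with total rate $P^k_{a,c}\le1$ for each destination $c$;
- incoming flows from block $k+1$, with total rate $1$ for each destination $c\ge a$.

A gate carries its local flow and incoming flows with total rate $1$ for each destination. This proves items 1 and 2 of Theorem 2.

### 4.3 Computation of the weights

Step $k(d+1)$ visits the gate of block $k$. We will see that the weight of a non-local flow at this step depends only on its destination. We collect these weights in a vector $w^{(k)}\in\mathbb R^d$ and set $S_k=\mathbf 1^\top w^{(k)}$.

At step $0$, Equation (1) gives $\lambda_0=1/(R-d)$, so $w^{(0)}=\mathbf 1/(R-d)$. In particular, the following holds for $k=0$:
$$w_c^{(k)}\ge \frac{S_k}{R-1}>0\qquad\text{for all }c.\tag{6}$$

**Lemma 3.** *Suppose that $w^{(k-1)}$ satisfies (6), and let $\Lambda=M_kw^{(k-1)}$. The next $d$ steps compute $\lambda=\Lambda_a$ at server $a$ of block $k$, for $a=d,\dots,1$. The step at the gate then gives*
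$$w^{(k)}=\Lambda+(g(\Lambda))_+\,\mathbf e_1,\qquad \lambda=\frac{S_k}{R-1},$$
*and $w^{(k)}$ satisfies (6).*

*Proof.* Write $w=w^{(k-1)}$. As $w$ is positive, $\Lambda\in\mathcal K$. With (6), this gives
$$0<\Lambda_1<\dots<\Lambda_d=\frac{S_{k-1}}{R-1}\le\min_cw_c .$$

We use downward induction on $a$. At server $a$, an outgoing flow with destination $c$ inherits the weight $w_c\ge\Lambda_a$. An incoming flow with destination $c>a$ inherits $\max(\Lambda_{a+1},\dots,\Lambda_c)=\Lambda_c$, and one with destination $a$ inherits $0$. For $\lambda=\Lambda_a$, the right-hand side of the equation in (1) is therefore
$$(P^kw)_a+\sum_{c\ge a}\Lambda_c=(G\Lambda)_a+\sum_{c\ge a}\Lambda_c=R\Lambda_a .$$
By uniqueness, $\Lambda_a$ is the solution.

At the gate, the local flow inherits $0$ and the flows with destination $c$ inherit $\Lambda_c$. The equation becomes
$$(R-1)\lambda=\sum_{c}\max(\lambda,\Lambda_c).$$
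Let $\mu=(\Lambda_2+\dots+\Lambda_d)/(R-2)$. We have $\mu<\Lambda_2$ because $\Lambda\in\mathcal K$. Consider
$$\lambda=\frac{\max(\mu,\Lambda_1)+(R-2)\mu}{R-1}.$$
It equals $\mu$ if $\mu\ge\Lambda_1$, and lies between $\mu$ and $\Lambda_1$ otherwise. In both cases, $\lambda<\Lambda_2$ and $\max(\lambda,\Lambda_1)=\max(\mu,\Lambda_1)$, so $\lambda$ is the solution.

Thus only the first weight can change, and it increases by $(\mu-\Lambda_1)_+=(g(\Lambda))_+$. The equation at the gate says that $\lambda=S_k/(R-1)$. All the new weights are at least $\lambda>0$, which is (6). ∎

*Proof of Theorem 2, item 3.* Let $\hat y=zA_kCw^{(k-1)}$, so that $\Lambda=\eta S_{k-1}v+E\hat y$. By (4) and Lemma 3,
$$w^{(k)}=\eta S_{k-1}v+E\hat y+(\hat y_1)_+\mathbf e_1 .$$
By (5), $Cw^{(k)}=\sigma(\hat y)$. Since $\sigma$ is positively homogeneous and $Cw^{(0)}=y^{(0)}/(R-d)$, induction gives
$$Cw^{(k)}=\frac{z^ky^{(k)}}{R-d}.$$

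Set $\theta=\eta\mathbf 1^\top v=v_1/d<1$. Using $\mathbf 1^\top E=0$, we obtain
$$\mathbf 1^\top\Lambda=\theta S_{k-1},\qquad S_k=\theta S_{k-1}+\frac{z^kh_k}{R-d}.$$
The series $\Sigma=\sum_{k\ge0}S_k$ converges by Lemma 2. Hence $H(z)$ converges, and
$$\Sigma=\frac{d+H(z)}{(R-d)(1-\theta)} .$$

Assumption (A) holds, so Theorem 1 gives
$$B=R\sum_s\lambda_s=R\Big(\frac1{R-d}+\theta\Sigma+\frac{\Sigma-S_0}{R-1}\Big).$$
As $S_0=d/(R-d)$, this has the form $\kappa_0+\kappa_1H(z)$, where $\kappa_0$ and $\kappa_1>0$ are rationals depending only on $p$ and $R$. Finally, $\Delta=B$ by Lemma 1. ∎

### 4.4 Other bursts and latencies

**Lemma 4.** *Consider the ring of Theorem 2.*

1. *If every flow is given the burst $b_i=r_i$, then $B=\kappa_0'+\kappa_1'H(z)$, for rationals $\kappa_0'$ and $\kappa_1'>0$ computable from $p$ and $R$.*
2. *Suppose instead that every server offers $\beta_{2R,0}$ and carries an additional local flow $\gamma_{R,R}$. Then $B$ and $\Delta$ are unchanged, and $U\le\frac12+\frac dR$.*

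*Proof.* In the first case, $\tau_j\ge1$ and every path avoids some server, so (A) holds. The weights are unchanged, and the bursts add $1+\Sigma+(\Sigma-S_0)/(R-1)$ to (2).

In the second case, $\tau_j=1/2$ and $n\ge3$, so (A) holds. The new flow adds $R\lambda_s$ to the right-hand side of (1), and doubling the service rate adds the same amount to the left-hand side. The $\lambda_s$ are therefore unchanged. In (2), the new burst contributes $R\lambda_s$ in place of the latency. Lemma 1 still applies to $f$. ∎

## 5 Limits of the exact analysis

### 5.1 A transcendental worst-case delay

We use Roth's theorem [13] in the following form. If $\alpha$ is a real algebraic number, only finitely many rationals $a/q$ satisfy $0<|\alpha-a/q|<q^{-5/2}$.

**Theorem 3.** *For every integer $R\ge49$, there is a ring of sixteen servers $\beta_{R,1}$, with zero bursts, rational arrival rates and $U\le14/R$, in which the worst-case delay and backlog of a local flow are transcendental.*

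*Proof.* The program describes a ball that bounces higher and higher. Starting from $X_0=V_0=0$, let
$$h_k=(-X_{k-1}-V_{k-1})_+,\qquad X_k=X_{k-1}+V_{k-1}+h_k,\qquad V_k=V_{k-1}-1+4h_k .$$
With $y^{(k)}=(h_k,\,X_k-h_k,\,V_k-4h_k,\,1)$, this is the program with $y^{(0)}=(0,0,0,1)$ and
$$A_1=A_2=\begin{pmatrix}-5&-1&-1&0\\5&1&1&0\\4&0&1&-1\\0&0&0&1\end{pmatrix}.$$
Here $p=4$, $d=7$ and $L=2$, which gives sixteen servers.

Suppose that $(X,V)=(0,\nu-1)$ for an integer $\nu\ge1$. For $k\le2\nu-1$, the position $k$ steps later is $k(2\nu-1-k)/2\ge0$, and the outputs are zero. This leads to the state $(0,-\nu)$. The next step outputs $\nu$ and leads to $(0,3\nu-1)$.

Since initially $\nu=1$, the non-zero outputs are the numbers $3^j$, $j\ge0$, at the steps $2(1+3+\dots+3^j)=3^{j+1}-1$.

Take $z=1/N$ for an integer $N\ge\max(2,5/\varepsilon)$. Then
$$zH(z)=\sum_{j\ge0}3^jN^{-3^{j+1}} .$$
The sum of the first $J$ terms is a fraction with denominator $q=N^{3^J}$. The remainder is positive and at most $2\cdot3^Jq^{-3}$, which is less than $q^{-5/2}$ for large $J$. So $H(z)$ is transcendental, and Theorem 2 concludes the proof. ∎

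A finite optimal value of a linear program with rational coefficients is rational, and that of a semi-algebraic program is algebraic. No finite formulation of either kind is tight for this ring, whatever its size. This includes all decompositions and groupings that lead to the linear programs of [3].

### 5.2 Undecidability of deadlines

**Theorem 4.** *For every $U_0\in(0,1)$, there are integers $n$ and $R$, and a family of paths on a ring of $n$ servers including that of a local flow $f$, for which the following problem is undecidable.*

> *All servers offer $\beta_{R,1}$ and all bursts are zero. Given rational arrival rates such that $U\le U_0$, and a rational $\Delta_0$, is the worst-case delay $\Delta$ of $f$ at most $\Delta_0$?*

*More precisely, the problem is $\Pi^0_1$-complete, and it remains undecidable under the promise $\Delta\ge\Delta_0$. The same holds for the worst-case backlog of $f$.*

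Simulating a machine is not enough to prove this. Every operation of the simulation contributes to $H(z)$, which may be transcendental, as we have just seen. We must make the total contribution of a non-halting run equal to a rational number that is known in advance. We will pad the products so that they contribute a constant, and arrange the remaining contributions into a telescoping sum.

#### 5.2.1 Queue machines

A *queue machine* has a finite set $Q$ of states, an initial state, a halting state $q_H$, and a non-empty queue of bits. At each move, it removes the first bit $e$ of the queue. Depending on the *mode* $\mu=(q,e)$, where $q$ is its current state, it changes state and appends one or two bits. We let it run forever, and say that it *halts* if it visits $q_H$.

These are the binary clockwise Turing machines of Neary and Woods [11], which simulate Turing machines. The queue holds a configuration coded by blocks of bits, and each pass through the queue produces the next configuration. We fix a queue machine that simulates a universal Turing machine. The set of initial queues on which it halts is then $\Sigma^0_1$-complete.

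Let $K\ge16$ be an integer. We encode the queue $e_0e_1\cdots e_{\ell-1}$ by
$$x=\sum_{i<\ell}e_iK^{-i},\qquad u=K^{1-\ell}.$$
With $e=e_0$, we have $0\le x-e\le1/15$ and $0<u\le1$.

If mode $\mu$ appends one bit $a$, set $\omega_\mu=a$ and $\vartheta_\mu=1$. If it appends two bits $aa'$, set $\omega_\mu=a+a'/K$ and $\vartheta_\mu=1/K$. After a move in mode $\mu$, the encoding is given by
$$\frac{x'}K=x-e+\frac{\omega_\mu u}K,\qquad u'=\vartheta_\mu u .\tag{7}$$
Squaring the first equation and using $e^2=e$, we get
$$e\,(2x-1)-\frac\Omega K=x^2-\frac{x'^2}{K^2},\qquad\text{where}\quad\Omega=2\omega_\mu(xu-eu)+\frac{\omega_\mu^2u^2}K .\tag{8}$$
Note that $0\le\Omega\le\frac4{15}+\frac4{16}<1$.

#### 5.2.2 A program with a predictable sum

For an integer $N\ge2$, set
$$J=21|Q|+3,\qquad L=3J,\qquad z=N^{-4},\qquad K=N^{6J},$$
so that $z^L=K^{-2}$. Also set
$$\gamma=\frac{z(1+z)}2,\qquad \Gamma=z^J+2\sum_{i=1}^{7|Q|}z^{2+3i}.$$
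Let $q_t$ and $x_t$ be the state and the encoding of the queue after $t$ moves.

**Lemma 5.** *There are constants $p$ and $c$, depending only on the machine, with the following property. For every $N\ge2$ and every initial queue, one can compute a program with $p$ registers, length $L$ and $\|y^{(0)}\|_\infty\le2$, whose matrix entries have absolute value at most $\max(c,N^3)$, and such that*
$$H(z)=\frac{\Gamma}{1-K^{-2}}+\gamma x_0^2+z^J\sum_{t:\ q_t=q_H}K^{-2t}.\tag{9}$$

*Proof.* One round of $L$ steps simulates one move. At the start of a round, the data registers contain
$$1,\quad x,\quad u,\quad xu,\quad u^2,\quad(\chi_q)_{q\in Q},$$
where $\chi_q$ is the indicator that the current state is $q$. All these values lie in $[0,2]$.

The first register receives the outputs. We use $J-1$ further registers to keep the first $J-1$ outputs of the round, each being copied at the next step. These registers and the first one are initially zero.

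During the first $J$ steps, call a quantity *available* if it is a fixed linear combination of the data registers and of the earlier outputs of the round. A step can output the positive part of any available quantity. We number the steps of the round from $1$, and call $z^kh_k$ the *contribution* of step $k$.

*Reading the first bit.* Since $x\le1/15$ if $e=0$, and $x\ge1$ if $e=1$, the first two steps can output
$$h_1=\big(x-\tfrac12+\tfrac z4\big)_+=e\big(x-\tfrac12+\tfrac z4\big),\qquad h_2=\big(x-\tfrac34\big)_+=e\big(x-\tfrac34\big).$$
Then $e=4(h_1-h_2)/(1+z)$ is available. The contribution of these steps is
$$zh_1+z^2h_2=\gamma\,e\,(2x-1).$$

*Products.* Suppose that $\chi\in\{0,1\}$ and $Y\in[0,2]$ are available. Three consecutive steps $k-2$, $k-1$, $k$ can output
$$z^2(2-Y),\qquad z(Y-2\chi)_+=z(1-\chi)Y,\qquad (Y+2\chi-2)_+=\chi Y .$$
This makes $\chi Y$ available. The contribution of the three steps is $2z^k$, whatever the values of $\chi$ and $Y$.

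We first compute $e\chi_q$ for each state $q$. The indicators of the modes, $\chi_{(q,1)}=e\chi_q$ and $\chi_{(q,0)}=\chi_q-e\chi_q$, are then available. Next we compute $\chi_\mu u$, $\chi_\mu xu$ and $\chi_\mu u^2$ for each of the $2|Q|$ modes. These $7|Q|$ products occupy steps $3,\dots,J-1$ and contribute $\Gamma-z^J$.

*Correction and update.* Write $e_\mu$ for the bit read in mode $\mu$. The following quantities are now available:
$$\begin{aligned}
\Omega&=\sum_\mu\Big(2\omega_\mu(\chi_\mu xu-e_\mu\chi_\mu u)+\frac{\omega_\mu^2}K\chi_\mu u^2\Big),\\
\frac{x'}K&=x-e+\sum_\mu\frac{\omega_\mu}K\chi_\mu u,\\
\frac{x'u'}K&=\sum_\mu\vartheta_\mu\Big(\chi_\mu xu-e_\mu\chi_\mu u+\frac{\omega_\mu}K\chi_\mu u^2\Big),\\
u'&=\sum_\mu\vartheta_\mu\chi_\mu u,\qquad u'^2=\sum_\mu\vartheta_\mu^2\chi_\mu u^2 .
\end{aligned}$$
So are the indicators of the next state, which are sums of the $\chi_\mu$.

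Step $J$ writes $x'/K$, $u'$, $x'u'/K$, $u'^2$ and the new indicators into the data registers. It outputs
$$h_J=1+\chi_{q_H}-\frac{\gamma z^{-J}}K\,\Omega ,$$
where $\chi_{q_H}$ refers to the state before the move. This quantity is non-negative, because $\gamma z^{-J}/K=\gamma N^{-2J}\le1$. Its contribution is $z^J+z^J\chi_{q_H}-\gamma\Omega/K$.

*Rescaling.* Each of the last $2J$ steps outputs $0$ and multiplies by $N^3$ the two registers that received $x'/K$ and $x'u'/K$. The total factor is $N^{6J}=K$, so the data registers are ready for the next round.

The number of registers does not depend on $N$ or on the queue. The coefficients of the first $J$ steps are bounded independently of both, since $z$, $1/K$, $\vartheta_\mu$ and $\gamma z^{-J}/K$ are at most $1$ and $\omega_\mu\le2$.

By (8), the contributions of round $t\ge0$ add up to
$$\sum_{k=1}^Lz^kh_{tL+k}=\Gamma+\gamma\big(x_t^2-K^{-2}x_{t+1}^2\big)+z^J\,\mathbb 1_{\{q_t=q_H\}}.$$
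Multiply by $z^{tL}=K^{-2t}$ and sum over $t$. The middle term telescopes to $\gamma x_0^2$, because $x_t$ is bounded. This is (9). ∎

#### 5.2.3 The reduction

*Proof of Theorem 4.* Take $p$ and $c$ from Lemma 5, and let $d=p+3$. Fix an integer $R\ge\max(d^2,2d/U_0)$, and take $\varepsilon,\kappa_0,\kappa_1$ from Theorem 2. Then fix $N\ge2$ so large that
$$z\max(c,N^3)=\max(cN^{-4},N^{-1})\le\varepsilon .$$
None of these choices depends on the initial queue.

Given an initial queue, apply Theorem 2 to the program of Lemma 5. The servers and the paths are always the same, and $U\le U_0$. Define the rational number
$$\Delta_0=\kappa_0+\kappa_1\Big(\frac\Gamma{1-K^{-2}}+\gamma x_0^2\Big).$$
By (9), $\Delta=B=\Delta_0$ if the machine never halts, and $\Delta=B>\Delta_0$ if it does. The problem is therefore $\Pi^0_1$-hard, even under the promise.

It belongs to $\Pi^0_1$, since $\Delta\le\Delta_0$ holds exactly when every partial sum of (2) is at most $r_f\Delta_0$. The same argument applies to $B$. ∎

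**Corollary 1.** *Consider an algorithm that returns a rational upper bound on $\Delta$ for every ring of Theorem 4. There is such a ring for which $\Delta$ is rational and the returned bound is strictly larger than $\Delta$.*

*Proof.* Suppose not, and run the algorithm on the rings of the reduction. It returns $\Delta_0$ if the machine never halts, and a larger number if it halts. This decides the halting problem. ∎

**Corollary 2.** *Transcendence with sixteen servers, and undecidability with fixed servers and paths, also hold:*

1. *for the worst-case backlog, when $b_i=r_i>0$ for every flow, at arbitrarily low utilization;*
2. *for the worst-case delay and backlog, when the servers are identical with zero latency and some bursts are positive, at utilization at most $\frac12+U_0$ for any fixed $U_0\in(0,\frac12)$.*

*Proof.* Use Lemma 4 together with Theorem 2 in the proofs of Theorems 3 and 4. ∎

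## 6 Conclusion

Under arbitrary multiplexing and strict service curves, adding one arc to a tandem preserves stability, but takes the exact analysis from quadratic time to undecidability. It also produces worst-case values that no finite linear program with rational coefficients can express.

This does not prevent accurate analysis. Under Assumption (A), the error bound (3) decides every backlog threshold that differs from the exact value. For general rings, the attainable goal is thus a certified error rather than tightness.

Our rings have finely tuned rates, and we have not tried to minimize their size. It would be interesting to know the smallest ring with an irrational worst case. The proofs also rely on arbitrary multiplexing and on unbounded service rates, and say nothing about FIFO rings or servers with a maximum rate.

## Appendix A. Proof of Theorem 1

### A.1 Upper bound

Fix an admissible trajectory and a date $t_0$. Let $t_{s+1}=\mathrm{start}(t_s)$ at server $j_s$, and let $\delta_s=t_s-t_{s+1}$. For $j=j_s$ and $i\in \mathrm{Fl}(j)$, set
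$$\begin{aligned}
x_{i,s}&=F_i(t_s)-D_i^{(j)}(t_s)\ge0,\\
c_{i,s}&=D_i^{(j)}(t_s)-D_i^{(j)}(t_{s+1})\ge0,\\
a_{i,s}&=F_i(t_s)-F_i(t_{s+1})-r_i\delta_s .
\end{aligned}$$
Let $x^-_{i,s}=0$ if $j$ is the first server of $\pi_i$, and $x^-_{i,s}=x_{i,s+1}$ otherwise.

Server $j$ is empty at $t_{s+1}$ and offers a strict service curve. Hence
$$x_{i,s}+c_{i,s}=x^-_{i,s}+r_i\delta_s+a_{i,s},\qquad \sum_ic_{i,s}\ge R_j(\delta_s-T_j),$$
where sums over $i$ range over $\mathrm{Fl}(j_s)$.

Define $\Psi_s=\sum_i\bar w_{i,s}x_{i,s}$. The backlog of $I$ in server $n$ at time $t_0$ is at most $\Psi_0$. By definition of the inherited weights, $\sum_iw_{i,s}x^-_{i,s}=\Psi_{s+1}$. Using (1), we obtain
$$\begin{aligned}
\Psi_s+\lambda_sR_j(\delta_s-T_j)&\le\sum_i\big(\bar w_{i,s}x_{i,s}+\lambda_sc_{i,s}\big)\\
&\le\sum_iw_{i,s}(x_{i,s}+c_{i,s})\\
&=\Psi_{s+1}+R_j\lambda_s\delta_s+\sum_iw_{i,s}a_{i,s}.
\end{aligned}$$
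That is,
$$\Psi_s\le\Psi_{s+1}+R_jT_j\lambda_s+\sum_iw_{i,s}a_{i,s}.\tag{10}$$

The numbers $x_{i,s}$ and $a_{i,s}$ are bounded, since all dates lie in $[0,t_0]$. By Lemma 2, $\Psi_s\to0$, and we can sum (10) over all $s$, with absolute convergence.

It remains to bound $\sum_sw_{i,s}a_{i,s}$ for a fixed flow $i$. Group the steps at which $i\in\mathrm{Fl}(j_s)$ into *passages* $s_1,\dots,s_2$. Here $s_2$ visits the first server of $\pi_i$, and $s_1$ visits its last server or equals $0$.

Within a passage, $w_{i,s}$ is non-negative and non-decreasing in $s$. The arrival curve gives $\sum_{s=l}^{s_2}a_{i,s}\le b_i$ for $s_1\le l\le s_2$. Summation by parts yields
$$\sum_{s=s_1}^{s_2}w_{i,s}a_{i,s}\le b_iw_{i,s_2}.$$
So $\Psi_0$ is at most the right-hand side of (2).

### A.2 Lower bound

Fix $S\ge0$. We construct a trajectory made of phases $s=S,S-1,\dots,0$, in chronological order. Phase $s$ is an interval $(t_{s+1},t_s]$ of length $\delta_s$, with $t_{S+1}=0$.

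**Description of phase $s$.** Write $j=j_s$. Every server other than $j$ serves instantaneously. Each flow $i\in \mathrm{Fl}(j)$ sends at rate $r_i$, and also sends a burst $b_i$ at the beginning of the phase if $\pi_i(1)=j$. The other flows are silent. Since a path crosses $j$ at most once, data that leave $j$ during the phase leave the network immediately.

Call a flow of $\mathrm{Fl}(j)$ *served* if $\bar w_{i,s}\le\lambda_s$, and *held* otherwise. Let $r^\circ$ be the total rate of the served flows. Let $X$ be the amount of their data in server $j$ just after $t_{s+1}$, bursts included.

Server $j$ waits for a time $T_j$. It then works at rate $R_j$ on the served flows, sharing its capacity so that their backlogs decrease linearly and vanish together. The phase ends at that moment, so
$$\delta_s=T_j+\frac{X+r^\circ T_j}{R_j-r^\circ}.$$
If there is no served flow, this means $\delta_s=T_j$.

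Just after $t_s$, the held data are passed to the next server. For $s\ge1$, a held flow has $\bar w_{i,s}>0$, so its path does continue to $j_{s-1}$. After phase $0$, the arrivals stop and the network is emptied.

**Admissibility.** Local flows outside $I$ are always served, so
$$\delta_s\ge T_j+X/R_j\ge\tau_j>0 .$$
A server is empty during the phases of the other servers, and $n\ge2$. Each backlogged period of server $j$ therefore lies within a single phase. During that phase, the output of $j$ since $t_{s+1}$ is $R_j(t-t_{s+1}-T_j)_+$. This function is convex and null at $t_{s+1}$, so the strict service constraint holds on every subinterval.

Between two consecutive bursts, flow $i$ is silent during one phase of each server outside $\pi_i$. By (A), this lasts at least $b_i/r_i$. Apart from its bursts, the flow never sends faster than $r_i$. It thus has arrival curve $\gamma_{b_i,r_i}$.

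**Value of the backlog.** Define the quantities of A.1 with these dates. Server $j_s$ is empty at $t_{s+1}$, so the same balance equations hold. Moreover:

- a served flow has $x_{i,s}=0$ and $w_{i,s}=\lambda_s$;
- a held flow has $c_{i,s}=0$ and $w_{i,s}=\bar w_{i,s}$;
- $\sum_ic_{i,s}=R_j(\delta_s-T_j)$.

Hence (10) is an equality for every $s\le S$. We also have $\Psi_{S+1}=0$, and $a_{i,s}$ equals $b_i$ if $\pi_i(1)=j_s$ and $0$ otherwise.

At time $t_0$, all the data in the network are in server $n$. The backlog of $I$ is therefore $\Psi_0$, which is the sum of the terms $s\le S$ of (2). Letting $S\to\infty$ completes the proof. ∎
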